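\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{Definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ol}{\overline}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}

\title{\LARGE \bf Swarm Aggregation under a Long-Range Sign Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the attraction between agents is weak at long range, the decay of energy does not by itself keep a swarm together. Chen proved that trajectories nevertheless converge to the set of equilibria, for first-order agents on a fixed connected undirected graph with strong repulsions and fading attractions. We show that boundedness of a first-order swarm needs only two properties of the pair forces: they are reciprocal, and they are attractive or zero beyond some distance $\alpha$. However the forces vary in time, no agent then moves farther than $K\alpha$ from the initial convex hull. We find the optimal $K$ for this class of forces and every choice of damping coefficients; it equals $(N-1)/2$ for $N$ equally damped agents. For time-invariant undirected interactions that are bounded or infinitely repulsive at contact, we deduce convergence to the set of equilibria with no decay assumption, and to a single equilibrium when the forces are analytic. Inertia is allowed there, provided that each unbounded repulsion has an unbounded potential. Finally, a weighted directed first-order network keeps all trajectories bounded, for all symmetric choices of attraction/repulsion functions, if and only if its weights satisfy Kolmogorov's cycle condition.
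\end{abstract}

\section{Introduction}

Pairwise attraction and repulsion is among the simplest ways of keeping mobile agents together without central coordination. Reciprocal forces that depend only on distances derive from a potential, so the energy of a damped group decreases in time. If the attraction is weak at long range, however, breaking up the group costs only a finite amount of energy, and a different mechanism is needed to exclude it. This paper identifies such a mechanism and measures how far it lets the agents spread.

\vspace{3pt}
\noindent{\bf Model}.
Let $G=(V,E)$ be an undirected graph on $V=\{1,\ldots,N\}$ with at least one edge, and write $V_i$ for the neighbors of~$i$. Agent~$i$ has position $x_i\in\R^n$, mass $m_i\ge0$ and damping coefficient $\gamma_i>0$. With $d_{ij}:=\|x_i-x_j\|$, the agents obey
\begin{equation}\label{MODEL}
m_i\ddot x_i+\gamma_i\dot x_i=\sum_{j\in V_i}g_{ij}(d_{ij})(x_j-x_i),
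\end{equation}
where the {\bf interaction functions} $g_{ij}=g_{ji}$ are continuous on $(0,\infty)$. We also study two first-order variants. In the first,
\begin{equation}\label{VARYING}
\gamma_i\dot x_i=\sum_{j\ne i}F_{ij}(t),\qquad F_{ij}=-F_{ji},
\end{equation}
both the network and the forces may change in time. In the second, the network is directed, with weights $w_{ij}\ge0$:
\begin{equation}\label{DIRECTED}
\dot x_i=\sum_{j\ne i}w_{ij}\,g_{ij}(d_{ij})(x_j-x_i),\qquad g_{ij}=g_{ji}.
\end{equation}

Interactions of this kind are used for aggregation, flocking and formation control~\cite{GP,OS,KBF}. Global boundedness is usually derived from a lower bound on the attraction at long range. The same holds for the confinement results for the continuum model in~\cite{BCY}, which in return do not depend on the number of agents. Time-varying reciprocal networks are well understood when there is no repulsion~\cite{HT}; see also~\cite{BGP} for switched consensus with bounded measurement errors.

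The closest earlier work is that of Chen~\cite{Chen}. Its main theorem concerns~\eqref{MODEL} with $m_i=0$, $\gamma_i=1$ and $G$ connected, and assumes that every $g_{ij}$ has a strong repulsion and a fading attraction. It states that the edge lengths of equilibria lie in a fixed compact subset of $(0,\infty)$, and that every trajectory converges to the set of equilibria. Boundedness of trajectories is proved there by contradiction from the dissipation of the potential, and comes with no estimate. Finite repulsions, time-varying graphs and directed graphs are left as open problems. For agents with inertia and Lennard-Jones interactions, Ban, Djouadi and Tomsovic~\cite[Theorem~III.1]{BDT} recently stated convergence to an equilibrium under the hypothesis that the trajectory is bounded.

At long range we assume only a sign condition: beyond some distance $\alpha$, each pair force is attractive or zero. The results are as follows.
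\begin{enumerate}
\item For~\eqref{MODEL}, under the short-range alternatives of Assumption~(A) below, every trajectory obeys an explicit bound and converges to the set of equilibria. This contains the convergence theorem of~\cite{Chen} and covers finite repulsions. For analytic forces the limit is a single equilibrium, which removes the boundedness hypothesis of~\cite{BDT}. For connected graphs with strictly positive long-range attraction, we also find the best upper bound on each distance in an equilibrium.
\item For~\eqref{VARYING}, every agent stays within distance $K\alpha$ of the initial convex hull. Under a persistence condition it also approaches the ball of radius $K\alpha$ about the centroid. The constant $K$ is an explicit product, and for time-varying forces it is optimal for every choice of the $\gamma_i$.
\item For~\eqref{DIRECTED}, trajectories are bounded for all interaction functions in the class of~\cite{Chen} exactly when the weights satisfy Kolmogorov's cycle condition. On strongly connected networks the same condition characterizes convergence to the set of equilibria. Without strong connectivity, convergence can fail even on an acyclic network.
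\end{enumerate}

The main tool is a Lyapunov function that does not involve the forces. We project the swarm onto a line and maximize, over all subsets of agents, a weighted sum of positions minus a penalty for the cut that the subset defines. The penalty is chosen so that a maximizing subset is always more than $\alpha$ ahead of all other agents. The forces from outside can then only pull it back.

Several ingredients have precedents. Sums over extreme groups of agents, in which internal forces cancel, are used in~\cite{Chen} and~\cite{HT}. For equal damping coefficients our invariant sets include permutohedra, and the resulting estimate is a continuous relative of the permutohedron non-escaping lemma for chip-firing~\cite[Lemma~8.2]{GHMP}. Optimizing a linear term plus a cut function, level by level, is familiar from total variation minimization~\cite{CD}. It is also known that certain nonreciprocal interactions can be rescaled into reciprocal ones~\cite{Ivlev}, and that nonreciprocity can make clusters propel themselves~\cite{SG}.

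Section~II gives the definitions and the three main theorems. Section~III constructs the Lyapunov function, and Section~IV applies it. Conclusions are in Section~V. The examples that show optimality, and the acyclic counterexample, are in the Appendices.

\section{Backgrounds and Main Theorems}

\subsection{Backgrounds and notations}

A {\bf configuration} is a point $p=(x_1,\ldots,x_N)\in\R^{nN}$. We write $\conv(p)\subset\R^n$ for the convex hull of the $x_i$, and $\diam(p)$ for its diameter. For an interaction function $g$, let $\ol g(d):=d\,g(d)$ be the signed magnitude of the force.

\begin{Definition}\label{def:g}
Let $g$ be continuous on $(0,\infty)$.
\begin{enumerate}
\item A number $\alpha>0$ is a {\bf threshold} for $g$ if $g(d)\ge0$ for all $d>\alpha$. It is {\bf strict} if $g(d)>0$ for all $d>\alpha$.
\item The function $g$ is {\bf soft} if $\ol g$ is bounded on $(0,1]$, and {\bf hard} if $\ol g(d)\to-\infty$ as $d\to0$. It has a {\bf barrier} if it is hard and $\int_d^1\ol g(s)\,ds\to-\infty$ as $d\to0$.
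\item The function $g$ is an {\bf attraction/repulsion function} if it is $C^1$, has a barrier and a strict threshold, and satisfies $\ol g(d)\to0$ as $d\to\infty$.
\end{enumerate}
\end{Definition}

The class in item~3 is the one treated in~\cite{Chen}. For system~\eqref{MODEL} we need less.

\vspace{3pt}
\noindent{\bf Assumption (A)}. Each $g_{ij}$ has a threshold $\alpha_{ij}$ and is either soft or hard. If some mass $m_i$ is positive, then every hard $g_{ij}$ has a barrier.
\vspace{3pt}

This allows Lennard-Jones and Morse forces, repulsions of finite range, attractions that do not decay, and mixtures of these on different edges. We call an edge soft or hard according to its function.

\vspace{3pt}
\noindent{\bf Trajectories and equilibria}.
Let $P_G$ be the open set of configurations in which all hard edges have positive length. A soft force may be discontinuous at a collision, so we use the usual set-valued interpretation. For $p\in P_G$, let $\cF(p)$ be the set of arrays $F_{ij}=-F_{ji}\in\R^n$ that vanish off $E$ and satisfy, on $E$,
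$$
\begin{cases}
F_{ij}=g_{ij}(d_{ij})(x_j-x_i)&\text{if } d_{ij}>0,\\
\|F_{ij}\|\le\limsup_{d\to0}|\ol g_{ij}(d)|&\text{if } d_{ij}=0.
\end{cases}
$$
A {\bf trajectory} of~\eqref{MODEL} is a curve in $P_G$, on a maximal interval $[0,T)$, such that $x_i$ and $m_i\dot x_i$ are locally absolutely continuous and
\begin{equation}\label{eq:general}
m_i\ddot x_i+\gamma_i\dot x_i=\sum_{j\neq i}F_{ij}(t)\quad\text{a.e.},
\end{equation}
for some measurable $F(t)\in\cF(p(t))$. A configuration $p\in P_G$ is an {\bf equilibrium} if some $F\in\cF(p)$ has $\sum_jF_{ij}=0$ for all~$i$. These are the classical notions if $\ol g_{ij}(0+)=0$ on every soft edge, and in particular if there are no soft edges.

The map $\cF$ is upper semicontinuous, with nonempty compact convex values. Hence a trajectory exists from every initial state, and it can be continued as long as the state remains in a compact subset of the state space~\cite[\S7]{Fil}. We do not need uniqueness.

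For time-varying forces we make no assumption at short range beyond integrability.

\begin{Definition}\label{def:adm}
Locally integrable forces $F_{ij}(t)=-F_{ji}(t)$ are {\bf $\alpha$-admissible} along a curve $p(t)$ if, for almost every $t$ with $d_{ij}(t)>\alpha$,
$$
F_{ij}(t)=a_{ij}(t)\,(x_j(t)-x_i(t))\quad\text{with } a_{ij}(t)\ge0 .
$$
They are {\bf persistent} if, in addition, there are a connected graph $G_*$ on $V$ and a continuous $g_*:(\alpha,\infty)\to(0,\infty)$ with the following property. For each edge $(i,j)$ of $G_*$ there is a measurable $\lambda_{ij}\ge0$ with $\int_0^\infty\lambda_{ij}\,dt=\infty$ such that
$$
a_{ij}(t)\ge\lambda_{ij}(t)\,g_*(d_{ij}(t))
$$
for almost every $t$ with $d_{ij}(t)>\alpha$.
\end{Definition}

For example, let fixed interaction functions with strict threshold $\alpha$ act along the edges of a switching graph. The forces are persistent as soon as the edges that are present for an infinite total time form a connected graph. No dwell time is required.

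\vspace{3pt}
\noindent{\bf Two constants}.
For $G$ connected and $i\neq j$, the {\bf detour distance} $\Delta_{ij}$ is the largest sum of the thresholds $\alpha_{kl}$ along a simple path of $G$ from $i$ to $j$.

Next, label the agents so that $\gamma_1\le\cdots\le\gamma_N$, put $\Gamma_k:=\gamma_1+\cdots+\gamma_k$, and define
\begin{equation}\label{eq:K}
K:=\prod_{k=2}^N\Big(1+\frac{\gamma_k}{\Gamma_k}\Big)-1 .
\end{equation}
Since $1/k\le\gamma_k/\Gamma_k\le1$, we have
\begin{equation}\label{eq:Krange}
\frac{N-1}{2}\le K\le2^{N-1}-1 .
\end{equation}
The lower value is attained when all $\gamma_i$ are equal. The upper value is approached by $\gamma_k=L^k$ as $L\to\infty$.

\subsection{Preliminaries and the main results}

Under (A), each primitive of $\ol g_{ij}$ is bounded below. Indeed, it is nondecreasing beyond $\alpha_{ij}$, and near zero it is either Lipschitz or decreasing. Let $\psi_{ij}$ be the primitive with infimum zero, extended continuously to $d=0$ if the edge is soft. The potential and the energy are
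$$
\Psi(p):=\sum_{(i,j)\in E}\psi_{ij}(d_{ij}),\qquad
\cE:=\Psi+\frac12\sum_im_i\|\dot x_i\|^2 .
$$

\begin{lem}\label{lem:energy}
Assume (A). Along each trajectory of~\eqref{MODEL}, $\cE$ is locally absolutely continuous and $\dot\cE=-\sum_i\gamma_i\|\dot x_i\|^2$ a.e.
\end{lem}

\begin{proof}
Each term $\psi_{ij}(d_{ij})$ is locally Lipschitz on $P_G$. We claim that
$$
\frac{d}{dt}\psi_{ij}(d_{ij})=\langle F_{ij},\dot x_j-\dot x_i\rangle\quad\text{a.e.}
$$
Where $d_{ij}>0$ this is the chain rule. At almost every time with $d_{ij}=0$ we have $\dot x_i=\dot x_j$, and then both sides vanish. Summing over the edges gives $\dot\Psi=-\sum_i\langle\sum_jF_{ij},\dot x_i\rangle$. Now use~\eqref{eq:general}.
\end{proof}

The sublevel sets of $\cE$ may be unbounded modulo translations, so Lemma~\ref{lem:energy} does not bound the distances between agents. Our first theorem supplies such a bound.

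\begin{theorem}\label{thm:MAIN}
Let system~\eqref{MODEL} satisfy (A), and put $\alpha:=\max\alpha_{ij}$.
\begin{enumerate}
\item Suppose that $G$ is connected and the thresholds are strict. There is a $D_->0$ such that, in every equilibrium, all hard edges have length at least $D_-$ and
$$
d_{ij}\le\Delta_{ij}\quad\text{for all } i\ne j .
$$
For every such graph, thresholds and pair $i\ne j$, the number $\Delta_{ij}$ is the smallest bound valid for all attraction/repulsion functions with those strict thresholds.
\item Every trajectory exists for all $t\ge0$, converges to the set of equilibria, and satisfies
\begin{equation}\label{eq:bound}
\dist\big(x_i(t),\conv(p(0))\big)\le K\alpha+2(K+1)\delta
\end{equation}
for all $i$ and $t$, where $\delta:=\max_k\sqrt{2m_k\cE(0)}/\gamma_k$.
\item Suppose that each map $x\mapsto g_{ij}(\|x\|)x$ is real analytic on $\R^n\setminus\{0\}$ and, for soft edges, extends analytically to the origin. Then every trajectory has finite length and converges to a single equilibrium.
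\end{enumerate}
\end{theorem}

The upper bound for equilibria proved in~\cite{Chen} amounts to $(N-1)\alpha$. We always have $\Delta_{ij}\le(N-1)\alpha$, while $\Delta_{ij}=\alpha_{ij}$ for an edge of a tree. For first-order agents $\delta=0$, so~\eqref{eq:bound} does not depend on the strength of the forces. In fact it does not require a potential.

\begin{theorem}\label{thm:VARYING}
Let $p(t)$, $0\le t<T$, be a locally absolutely continuous solution of~\eqref{VARYING} with $\alpha$-admissible forces.
\begin{enumerate}
\item For all $i$ and $t$, $\dist(x_i(t),\conv(p(0)))\le K\alpha$.
\item If $T=\infty$ and the forces are persistent, then
$$
\limsup_{t\to\infty}\|x_i(t)-c\|\le K\alpha\quad\text{for all } i,
$$
where $c:=\sum_i\gamma_ix_i/\Gamma_N$ is the conserved centroid.
\item For every $n$ and all $\gamma_1,\ldots,\gamma_N$, both statements become false if $K$ is replaced by a smaller number.
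\end{enumerate}
\end{theorem}

For equal damping coefficients, part~1 gives
$$
\diam(p(t))\le\diam(p(0))+(N-1)\alpha ,
$$
and part~2 gives $\limsup\diam(p(t))\le(N-1)\alpha$. Convergence cannot be expected in this generality, as the periodic solutions in Appendix~A show.

We turn to directed networks. The network of~\eqref{DIRECTED} has an arc from $i$ to $j$ when $w_{ij}>0$. Its {\it underlying graph} has an edge $(i,j)$ when $w_{ij}+w_{ji}>0$, and only these pairs interact. The weights satisfy {\bf Kolmogorov's cycle condition}~\cite{Kelly} if
\begin{equation}\label{eq:cycle}
w_{i_1i_2}w_{i_2i_3}\cdots w_{i_ki_1}=w_{i_2i_1}w_{i_3i_2}\cdots w_{i_1i_k}
\end{equation}
for all $k\ge3$ and all distinct $i_1,\ldots,i_k$. For weights in $\{0,1\}$, this says that each arc on a directed cycle is present in both directions.

\begin{theorem}\label{thm:DIRECTED}
Let weights $w_{ij}\ge0$ be given.
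\begin{enumerate}
\item If~\eqref{eq:cycle} holds, then every locally absolutely continuous solution of $\dot x_i=\sum_jw_{ij}F_{ij}(t)$ with $\alpha$-admissible forces satisfies
$$
\dist\big(x_i(t),\conv(p(0))\big)\le(2^{N-1}-1)\,\alpha
$$
as long as it is defined. This includes the solutions of~\eqref{DIRECTED} when the $g_{ij}$ have threshold $\alpha$. For admissible forces, no smaller constant depending only on $N$ is possible.
\item If~\eqref{eq:cycle} holds, the network is strongly connected, and each $g_{ij}$ has a threshold and is soft or hard, then every trajectory of~\eqref{DIRECTED} exists for all $t\ge0$ and converges to the set of equilibria.
\item If~\eqref{eq:cycle} fails, then there are attraction/repulsion functions $g_{ij}=g_{ji}$ and a trajectory of~\eqref{DIRECTED} on $[0,\infty)$ that is unbounded and does not converge to the set of equilibria. Unless the underlying graph is a single cycle through all $N$ vertices, they can be chosen so that $\diam(p(t))/t\to1$.
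\end{enumerate}
\end{theorem}

Strong connectivity cannot be dropped from part~2; see Proposition~\ref{pro:acyclic}.

\section{Leading Clusters and Non-escaping Curves}\label{sec:lc}

This section concerns points $y=(y_1,\ldots,y_N)\in\R^N$, which will later be projections of configurations. Fix weights $0<\gamma_1\le\cdots\le\gamma_N$ and a number $\beta>0$. We allow $N=1$, in which case $K=0$. Put $A_1:=1$ and, for $k\ge2$,
$$
\rho_k:=A_{k-1}/\Gamma_k,\qquad A_k:=A_{k-1}+\gamma_k\rho_k .
$$
Then $A_k=A_{k-1}(1+\gamma_k/\Gamma_k)$, so $A_N=K+1$. For $i\ne j$ let $\rho_{ij}:=\rho_{\max\{i,j\}}$. For $S\subseteq V$ and $h\in\R$, define
\begin{align*}
b(S)&:=\sum_{i\in S}\sum_{j\notin S}\gamma_i\gamma_j\rho_{ij},\\
\varphi_S(y,h)&:=\sum_{i\in S}\gamma_i(y_i-h)-\beta\,b(S),\\
\Phi(y,h)&:=\max_{S\subseteq V}\varphi_S(y,h).
\end{align*}

\begin{Definition}[Leading clusters]
A set $S\subseteq V$, possibly empty, is a {\bf leading cluster} of $y$ at level $h$ if $\varphi_S(y,h)=\Phi(y,h)$.
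\end{Definition}

Note that $\Phi\ge\varphi_\varnothing=0$, with equality if all $y_i\le h$. The goal of the section is the following result.

\begin{theorem}[Non-escaping curves]\label{thm:NE}
Fix $h\in\R$. Let $y:[0,T)\to\R^N$ be locally absolutely continuous, and suppose that for almost every $t$,
$$
\gamma_i\dot y_i=\sum_{j\ne i}q_{ij}+e_i,\qquad q_{ij}=-q_{ji},
$$
where
\begin{enumerate}
\item[a)] $q_{ij}\le0$ whenever $y_i-y_j\ge\beta$;
\item[b)] $e_i\le0$ whenever $y_i\ge h-K\beta$.
\end{enumerate}
Then $\Phi(y(t),h)$ is nonincreasing. If moreover $\max_iy_i(0)\le h$, then $\max_iy_i(t)\le h+K\beta$ for all $t$.
\end{theorem}

\subsection{Separation of leading clusters}

The numbers $\rho_{ij}$ were chosen to satisfy two inequalities.

\begin{lem}\label{lem:rho}
For $i\le l\le N$,
\begin{equation}\label{eq:rho1}
\sum_{k\le l,\ k\ne i}\gamma_k\rho_{ik}\le A_l-1 .
\end{equation}
For $i\ne j$,
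\begin{equation}\label{eq:rho2}
(\gamma_i+\gamma_j)\rho_{ij}-\sum_{k\ne i,j}\gamma_k|\rho_{ik}-\rho_{jk}|\ge1 .
\end{equation}
\end{lem}

\begin{proof}
The sequence $\rho_k$ is nonincreasing, because
$$
\rho_{k+1}\Gamma_{k+1}=A_k=\rho_k(\Gamma_k+\gamma_k)\le\rho_k\Gamma_{k+1}.
$$
In~\eqref{eq:rho1}, a term with $k<i$ equals $\gamma_k\rho_i\le\gamma_{k+1}\rho_{k+1}$, and a term with $k>i$ equals $\gamma_k\rho_k$. Hence the sum is at most $\sum_{k=2}^l\gamma_k\rho_k=A_l-1$.

For~\eqref{eq:rho2} we may take $i<j$. If $k>j$, then $\rho_{ik}=\rho_{jk}$. If $k<j$ and $k\ne i$, then $\rho_{ik}\ge\rho_j=\rho_{jk}$. The left side of~\eqref{eq:rho2} therefore equals
$$
\Gamma_j\rho_j-\sum_{k\le j-1,\ k\ne i}\gamma_k\rho_{ik}.
$$
By~\eqref{eq:rho1}, this is at least $A_{j-1}-(A_{j-1}-1)=1$.
\end{proof}

\begin{pro}\label{pro:gap}
Let $S$ be a leading cluster of $y$ at level $h$.
\begin{enumerate}
\item If $i\in S$ and $j\notin S$, then $y_i-y_j\ge\beta$.
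\item If $i\in S$, then $y_i\ge h-K\beta$. If $j\notin S$, then $y_j\le h+K\beta$.
\item Any other leading cluster of $y$ at level $h$ contains $S$ or is contained in $S$.
\end{enumerate}
\end{pro}

\begin{proof}
Put $\sigma_k:=-1$ for $k\in S$ and $\sigma_k:=1$ for $k\notin S$. For each $i\in V$,
$$
b(S\cup\{i\})-b(S\setminus\{i\})=\gamma_i\mu_i,\qquad
\mu_i:=\sum_{k\ne i}\sigma_k\gamma_k\rho_{ik}.
$$
Removing an element from $S$, or adding one, cannot increase $\varphi_S$. Thus
\begin{equation}\label{eq:marginal}
y_i-h\ge\beta\mu_i\ \ (i\in S),\qquad y_j-h\le\beta\mu_j\ \ (j\notin S).
\end{equation}
Inequality~\eqref{eq:rho1} with $l=N$ gives $|\mu_i|\le K$, and part~2 follows. For $i\in S$ and $j\notin S$,
$$
\mu_i-\mu_j=(\gamma_i+\gamma_j)\rho_{ij}+\sum_{k\ne i,j}\sigma_k\gamma_k(\rho_{ik}-\rho_{jk}),
$$
which is at least $1$ by~\eqref{eq:rho2}. With~\eqref{eq:marginal}, this proves part~1. Finally, suppose that $S'$ is also leading, with $i\in S\setminus S'$ and $j\in S'\setminus S$. Part~1 gives both $y_i>y_j$ and $y_j>y_i$, which is impossible.
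\end{proof}

\begin{Remark}
If all $\gamma_i=1$, then $\rho_{ij}=1/2$ and $b(S)=|S|(N-|S|)/2$. By Rado's theorem~\cite{Rado}, the set of $y$ with $\sum_iy_i=0$ and $\Phi(y,0)=0$ is then a permutohedron. Its vertices are the permutations of the centered arithmetic progression with step~$\beta$.
\end{Remark}

\subsection{Proof of Theorem~\ref{thm:NE}}

The function $\Phi(y(t),h)$ is a maximum of finitely many locally absolutely continuous functions, so it is locally absolutely continuous. Take $t>0$ at which it and $y$ are differentiable and the hypotheses hold. Let $S$ be a leading cluster of $y(t)$ at level~$h$. The function $s\mapsto\Phi(y(s),h)-\varphi_S(y(s),h)$ is nonnegative and vanishes at $t$, so its derivative at $t$ is zero. The terms $q_{ij}$ with $i,j\in S$ cancel, and we obtain
$$
\frac{d}{dt}\Phi(y(t),h)=\sum_{i\in S}\gamma_i\dot y_i
=\sum_{i\in S}\sum_{j\notin S}q_{ij}+\sum_{i\in S}e_i .
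$$
Every term on the right is nonpositive, by Proposition~\ref{pro:gap} and conditions a) and b). This proves monotonicity.

If $\max_iy_i(0)\le h$, then $\Phi(y(t),h)=0$ for all $t$. So the empty set is always leading, and part~2 of Proposition~\ref{pro:gap} gives $y_j(t)\le h+K\beta$ for all $j$. \hfill$\blacksquare$

\section{Analysis and Proofs of the Main Theorems}

We first treat equilibria. We then apply Theorem~\ref{thm:NE} to projections of the swarm, which gives Theorem~\ref{thm:VARYING} and the bound~\eqref{eq:bound}. Once trajectories are known to be bounded, the energy identity gives convergence. Directed networks come last. The optimality assertions of Theorems~\ref{thm:MAIN} and~\ref{thm:VARYING} are proved in Appendix~A.

\subsection{Sizes of equilibria}

We prove the bounds in part~1 of Theorem~\ref{thm:MAIN}, refining the cut argument of~\cite{Chen}. Let $p$ be an equilibrium with balancing forces $F$. Fix $i\ne j$ with $d_{ij}>0$, and put $u:=(x_j-x_i)/d_{ij}$ and $y_k:=\langle u,x_k\rangle$. By reciprocity, every $S\subseteq V$ satisfies
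\begin{equation}\label{eq:cut}
\sum_{k\in S}\sum_{l\notin S}\langle u,F_{kl}\rangle=0 .
\end{equation}

\noindent{\bf The upper bound}.
Let $S$ be the set of vertices that can be reached from $i$ by steps $k\to l$ along edges with $y_l-y_k\le\alpha_{kl}$. Any edge with $k\in S$ and $l\notin S$ has $d_{kl}\ge y_l-y_k>\alpha_{kl}$, and hence $\langle u,F_{kl}\rangle>0$. By~\eqref{eq:cut} there is no such edge. Since $G$ is connected, $S=V$. So some simple path from $i$ to $j$ consists of such steps, and summing along it gives $d_{ij}=y_j-y_i\le\Delta_{ij}$.

\vspace{3pt}
\noindent{\bf The lower bound}.
Let $(i,j)$ be a hard edge, and apply~\eqref{eq:cut} to $S=\{k\mid y_k\le y_i\}$. Every edge with $k\in S$ and $l\notin S$ has $0<(y_l-y_k)/d_{kl}\le1$. Hence
$$
\langle u,F_{kl}\rangle\le M_{kl}:=\sup_{0<d\le\Delta_{kl}}\max\{\ol g_{kl}(d),0\},
$$
and $M_{kl}<\infty$ by (A). The edge $(i,j)$ itself contributes $\ol g_{ij}(d_{ij})$ to~\eqref{eq:cut}. Therefore
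$$
\ol g_{ij}(d_{ij})\ge-\sum_{(k,l)\in E}M_{kl}.
$$
Since $\ol g_{ij}(d)\to-\infty$ as $d\to0$, this gives a positive lower bound on $d_{ij}$ that does not depend on $p$.

\subsection{Confinement and aggregation}

The next statement includes part~1 of Theorem~\ref{thm:VARYING}, as the case $m_i=0$, $\delta=0$.

\begin{pro}\label{pro:confine}
Let $x_i$ and $m_i\dot x_i$ be locally absolutely continuous on $[0,T)$ and satisfy~\eqref{eq:general} with $\alpha$-admissible forces. Suppose that $m_i\|\dot x_i(t)\|\le\gamma_i\delta$ for all $i$ and $t$, for some $\delta\ge0$. Then~\eqref{eq:bound} holds on $[0,T)$ with this $\delta$.
\end{pro}

\begin{proof}
We use the standard substitution $z_i:=x_i+(m_i/\gamma_i)\dot x_i$. It gives $\gamma_i\dot z_i=\sum_jF_{ij}$ and $\|z_i-x_i\|\le\delta$. Fix a unit vector $u$ and a number $\beta>\alpha+2\delta$. Put $y_i:=\langle u,z_i\rangle$ and $q_{ij}:=\langle u,F_{ij}\rangle$.

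If $y_i-y_j\ge\beta$, then $d_{ij}\ge\langle u,x_i-x_j\rangle>\alpha$, and so
$$
q_{ij}=a_{ij}\langle u,x_j-x_i\rangle\le0 .
$$
Thus Theorem~\ref{thm:NE} applies with $e_i=0$ and $h=\max_j\langle u,x_j(0)\rangle+\delta$. Letting $\beta$ decrease to $\alpha+2\delta$, we get
$$
\langle u,x_i(t)\rangle\le\max_j\langle u,x_j(0)\rangle+2\delta+K(\alpha+2\delta).
$$
This holds for every unit vector $u$, which is equivalent to~\eqref{eq:bound}.
\end{proof}

For the asymptotic bound, the difficulty is that short-range forces may reorder the agents forever. We show that, at a generic level, the leading cluster still stops changing.

\begin{proof}[Proof of part 2 of Theorem~\ref{thm:VARYING}]
Fix a unit vector $u$ and $\beta>\alpha$, and put $y_i:=\langle u,x_i-c\rangle$. Then $\sum_i\gamma_iy_i=0$, and $p(t)$ is bounded by part~1. As in the preceding proof, Theorem~\ref{thm:NE} shows that for every $h$, $\Phi(y(t),h)$ decreases to a limit $\Phi_\infty(h)\ge0$. The function $\Phi_\infty$ is a limit of convex functions of $h$. It is therefore convex, and differentiable outside a countable set. Fix $h>0$ at which it is differentiable.

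Let $y^*$ be any limit point of $y(t)$ as $t\to\infty$. Then $\Phi(y^*,\cdot)=\Phi_\infty$. If $S$ is a leading cluster of $y^*$ at level $h$, the affine function $\varphi_S(y^*,\cdot)$ supports $\Phi_\infty$ at $h$. Hence $\sum_{i\in S}\gamma_i=-\Phi_\infty'(h)$. Since leading clusters are nested, $y^*$ has exactly one at level~$h$.

The points with exactly one leading cluster at level $h$ form an open set, on which that cluster is locally constant. This set contains all limit points of the bounded curve $y(t)$, so it contains $y(t)$ for all $t$ beyond some $t_0$. By continuity, one fixed set $S$ is leading for all $t\ge t_0$. We have $S\ne V$, because $\varphi_V=-h\Gamma_N<0$.

Suppose that $S\ne\varnothing$. Choose an edge $(i,j)$ of $G_*$ with $i\in S$ and $j\notin S$. For $t\ge t_0$, Proposition~\ref{pro:gap} gives $y_k-y_l\ge\beta$, and hence $\langle u,F_{kl}\rangle\le0$, for all $k\in S$ and $l\notin S$. Moreover $d_{ij}(t)$ stays in a compact interval $[\beta,D]$. Thus, for almost every $t\ge t_0$,
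$$
\frac{d}{dt}\sum_{k\in S}\gamma_ky_k\le-\beta\,\lambda_{ij}(t)\min_{[\beta,D]}g_* .
$$
Since $\int_0^\infty\lambda_{ij}\,dt=\infty$, we would like to integrate this from $t_0$. Here the divergence of the integral in Definition~\ref{def:adm} is understood, as usual, as divergence at infinity of the integral of a locally integrable function. So $\int_{t_0}^\infty\lambda_{ij}\,dt=\infty$, which contradicts the boundedness of $y$.

Hence $S=\varnothing$, and $y_i(t)\le h+K\beta$ for all $i$ and $t\ge t_0$. Let $h\to0$ through points of differentiability, and then let $\beta\to\alpha$. Every limit point $x^*$ of $x_i(t)$ thus satisfies $\langle u,x^*-c\rangle\le K\alpha$. As $u$ is arbitrary, $\|x^*-c\|\le K\alpha$.
\end{proof}

\subsection{Convergence of trajectories}

A hard edge without a barrier is not protected from collapse by the energy. For first-order agents we use a virial estimate instead.

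\begin{lem}\label{lem:collision}
Assume (A), let all $m_i=0$, and let $p^*\in\R^{nN}\setminus P_G$. There are a neighborhood $U$ of $p^*$ and a Lipschitz function $J$ on $\R^{nN}$, with $J(p^*)=0$ and $J>0$ on $P_G$, such that every trajectory satisfies $\frac{d}{dt}J(p(t))\ge1$ for almost every $t$ with $p(t)\in U$.
\end{lem}

\begin{proof}
Consider the graph formed by the hard edges that have length zero in $p^*$. Let $(V',E')$ be a connected component of it with at least one edge. Let $c'$ be the $\gamma$-weighted centroid of the agents in $V'$, and define $J\ge0$ by
$$
J^2:=\sum_{i\in V'}\gamma_i\|x_i-c'\|^2 .
$$
Every edge outside $E'$ that meets $V'$ is soft or has positive length in $p^*$. Its force is therefore bounded near $p^*$. Hence, near $p^*$ and for some constant $M$,
\begin{align*}
J\dot J&=\sum_{i\in V'}\Big\langle x_i-c',\sum_jF_{ij}\Big\rangle\\
&\ge-\sum_{(i,j)\in E'}\ol g_{ij}(d_{ij})\,d_{ij}-MJ .
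\end{align*}
Since $(V',E')$ is connected, $J\le\sqrt{\Gamma_N}\sum_{E'}d_{ij}$. It remains to take $U$ so small that $-\ol g_{ij}(d_{ij})\ge(M+1)\sqrt{\Gamma_N}$ on $U\cap P_G$ for all $(i,j)\in E'$.
\end{proof}

\begin{proof}[Proof of part 2 of Theorem~\ref{thm:MAIN}]
Let $p(t)$ be a trajectory on $[0,T)$. By Lemma~\ref{lem:energy}, $0\le\cE(t)\le\cE(0)$ and $\dot p\in L^2(0,T)$. In particular $m_i\|\dot x_i\|\le\gamma_i\delta$. The forces are $\alpha$-admissible, so Proposition~\ref{pro:confine} gives~\eqref{eq:bound} on $[0,T)$. We also note a consequence of $\dot p\in L^2$. If $T=\infty$ and $p(t_k)\to p^*$ with $t_k\to\infty$, then
\begin{equation}\label{eq:uniform}
\sup_{0\le s\le1}\|p(t_k+s)-p^*\|\to0 .
\end{equation}

We claim that $T=\infty$ and that the trajectory lies in a compact subset of $P_G$. If every hard edge has a barrier, this follows from~\eqref{eq:bound} and $\cE(t)\le\cE(0)$. Otherwise all masses vanish, by (A). In that case suppose that $T<\infty$. Then $p(t)$ has a limit $p^*$ as $t\to T$, and $p^*\notin P_G$ by maximality. By Lemma~\ref{lem:collision}, $J(p(t))$ is positive and increasing near $T$, yet it tends to zero. This contradiction shows that $T=\infty$. Next, if a limit point $p^*=\lim p(t_k)$ were outside $P_G$, then~\eqref{eq:uniform} and Lemma~\ref{lem:collision} would give both $J(p(t_k+1))\to0$ and $J(p(t_k+1))\ge1$ for large $k$. This proves the claim.

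The forces are now bounded along the trajectory. If $m_i>0$, then $\dot x_i$ is Lipschitz and square integrable, so it tends to zero. Let $p^*=\lim p(t_k)$ with $t_k\to\infty$, and put $F^k:=\int_{t_k}^{t_k+1}F(t)\,dt$. Integrating~\eqref{eq:general} and using~\eqref{eq:uniform}, we find that $\sum_jF^k_{ij}\to0$ for all~$i$. By~\eqref{eq:uniform}, upper semicontinuity of $\cF$ and convexity of $\cF(p^*)$, a subsequence of $F^k$ converges to an element of $\cF(p^*)$. Hence $p^*$ is an equilibrium. So all limit points of the bounded trajectory are equilibria, as required.
\end{proof}

The proof of part~3 follows the method of Haraux and Jendoubi~\cite{HJ}. We include it because some masses may vanish while others do not. It uses the {\L}ojasiewicz inequality~\cite{Loj}: if $\Psi$ is real analytic near $p^*$, then there are $\theta\in(0,1/2]$ and $M>0$ such that
\begin{equation}\label{eq:loj}
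|\Psi(p)-\Psi(p^*)|^{1-\theta}\le M\|\nabla\Psi(p)\|
\end{equation}
for all $p$ near $p^*$.

\begin{proof}[Proof of part 3 of Theorem~\ref{thm:MAIN}]
The map $x\mapsto g_{ij}(\|x\|)x$ is odd, so for a soft edge its extension vanishes at the origin. Thus $\Psi$ is analytic on $P_G$, and
$$
\frac{d}{dt}(m_i\dot x_i)=-\gamma_i\dot x_i-\nabla_i\Psi
$$
for every $i$, including those with $m_i=0$. Put $\eta:=\|\dot p\|+\|\nabla\Psi(p)\|$. By the proof of part~2, $\eta\to0$, and $\Psi$ equals $\cE_\infty:=\lim\cE(t)$ at every limit point. Cover the compact set of limit points by finitely many neighborhoods on which~\eqref{eq:loj} holds, and take the smallest exponent. This gives $|\Psi(p(t))-\cE_\infty|^{1-\theta}\le M\eta$ for all large $t$.

For $\epsilon>0$ define
$$
\cH:=\cE-\cE_\infty+\epsilon\sum_im_i\langle\nabla_i\Psi,\dot x_i\rangle .
$$
The Hessian of $\Psi$ is bounded along the trajectory. Hence, with $M_1$ independent of $\epsilon$,
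\begin{align*}
\dot\cH\le{}&-\sum_i\gamma_i\|\dot x_i\|^2-\epsilon\|\nabla\Psi\|^2\\
&+\epsilon M_1\big(\|\dot p\|\,\|\nabla\Psi\|+\|\dot p\|^2\big).
\end{align*}
For small $\epsilon$ this yields $\dot\cH\le-\kappa\eta^2$ with $\kappa>0$. Since $\cH\to0$, it follows that $\cH\ge0$. Also $\cH\le|\Psi-\cE_\infty|+M_2\eta^2$ and $2(1-\theta)\ge1$, so $\cH^{1-\theta}\le M_3\eta$ for large $t$. For such $t$, and as long as $\cH>0$,
$$
-\frac{d}{dt}\cH^\theta\ge\frac{\theta\kappa}{M_3}\,\eta .
$$
If $\cH$ reaches zero, then $\cH$ and $\eta$ vanish from then on. In both cases $\int_0^\infty\eta\,dt<\infty$. So the trajectory has finite length, and its limit is an equilibrium by part~2.
\end{proof}

\subsection{Directed networks}

\begin{proof}[Proof of parts 1 and 2 of Theorem~\ref{thm:DIRECTED}]
Let $C_1,\ldots,C_r$ be the strongly connected components, ordered so that $w_{ij}=0$ whenever $j$ lies in a later component than~$i$. We first recall Kolmogorov's argument. An arc inside a component lies on a directed cycle, so by~\eqref{eq:cycle} the reverse arc is present as well. The ratios $w_{ij}/w_{ji}$ on such arcs have product one around every cycle. Hence there are numbers $\gamma_i>0$ with
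\begin{equation}\label{eq:db}
\gamma_iw_{ij}=\gamma_jw_{ji}\quad\text{for } i,j\in C_l,\ 1\le l\le r .
\end{equation}
If $r=1$, multiplying~\eqref{DIRECTED} by $\gamma_i$ turns it into~\eqref{MODEL}, with zero masses and the symmetric functions $\gamma_iw_{ij}g_{ij}$. Part~2 thus follows from Theorem~\ref{thm:MAIN}.

For part~1, let $N_l:=|C_l|$, and let $K_l$ be the constant~\eqref{eq:K} for the weights $\gamma_i$, $i\in C_l$. Fix a unit vector $u$ and $\beta>\alpha$, and put $y_i:=\langle u,x_i\rangle$. Define $H_0:=\max_{i\in V}y_i(0)$ and
$$
H_1:=H_0+K_1\beta,\qquad H_l:=H_{l-1}+(2K_l+1)\beta\quad(l\ge2).
$$
We show by induction on $l$ that $y_i(t)\le H_l$ for all $i\in C_l$ and all $t$.

For $i\in C_l$ we have $\gamma_i\dot y_i=\sum_{j\in C_l}q_{ij}+e_i$, where
$$
q_{ij}:=\gamma_iw_{ij}\langle u,F_{ij}\rangle,\qquad
e_i:=\sum_{j\in C_1\cup\cdots\cup C_{l-1}}q_{ij}.
$$
By~\eqref{eq:db}, $q$ is antisymmetric on $C_l$. By admissibility, $q_{ij}\le0$ whenever $y_i-y_j\ge\beta$. For $l=1$ we have $e_i=0$, and Theorem~\ref{thm:NE} with $h=H_0$ gives the claim. For $l\ge2$ take $h=H_{l-1}+(K_l+1)\beta$. If $y_i\ge h-K_l\beta=H_{l-1}+\beta$, then by induction $y_i-y_j\ge\beta$ for all $j$ in earlier components, so $e_i\le0$. Theorem~\ref{thm:NE} now gives $y_i\le h+K_l\beta=H_l$.

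By~\eqref{eq:Krange} and the inequality $(2^a-1)+(2^b-1)\le2^{a+b}-1$ for $a,b\ge0$,
$$
\frac{H_r-H_0}{\beta}\le(2^{N_1-1}-1)+\sum_{l=2}^r(2^{N_l}-1)\le2^{N-1}-1 .
$$
Letting $\beta\to\alpha$ and varying $u$ proves the bound. To see that the constant is optimal, note that~\eqref{VARYING} is the case $w_{ij}=1/\gamma_i$, which satisfies~\eqref{eq:cycle}. Apply part~3 of Theorem~\ref{thm:VARYING} with $\gamma_k=L^k$, and let $L\to\infty$.
\end{proof}

\begin{proof}[Proof of part 3 of Theorem~\ref{thm:DIRECTED}]
Let $C=(i_1,\ldots,i_k)$ be a shortest cycle violating~\eqref{eq:cycle}, oriented so that the left side of~\eqref{eq:cycle} is positive.

We first show that $C$ has no chord in the underlying graph. A chord $(a,b)$ would split $C$ into a path $P$ from $a$ to $b$ and a path $Q$ from $b$ to $a$. Write $w(P)$ and $w'(P)$ for the forward and backward products along $P$, and likewise for $Q$. By minimality,
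$$
w(P)\,w_{ba}=w'(P)\,w_{ab},\qquad w(Q)\,w_{ab}=w'(Q)\,w_{ba}.
$$
Here $w(P),w(Q)>0$ and one of $w_{ab},w_{ba}$ is positive, so both are. Multiplying the two identities gives~\eqref{eq:cycle} for $C$, a contradiction. Thus $C$ misses a vertex, unless the underlying graph is a single cycle through all vertices.

Next we find stresses that make $C$ move at unit speed. With indices taken modulo $k$, consider the linear system
$$
w_{i_li_{l+1}}s_l-w_{i_li_{l-1}}s_{l-1}=1,\qquad l=1,\ldots,k .
$$
Its determinant is the difference of the two sides of~\eqref{eq:cycle}, so it has a solution. Put $s_{i_li_{l+1}}:=s_l$ and $s_{i_{l+1}i_l}:=-s_l$, and let $s_{ij}:=0$ for all other pairs. Then $\sum_jw_{ij}s_{ij}=\chi_i$ for all $i$, where $\chi$ is the indicator of the vertices of $C$.

Relabel the agents so that $C$ carries the $k$ largest labels. Let $W:=\max_i\sum_jw_{ij}$ and $\epsilon:=1/(8W)$. For $i<j$ with $\chi_i=\chi_j$, prescribe
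$$
\ol g_{ij}(d)=s_{ij}+d-(j-i)\quad\text{for } |d-(j-i)|\le\tfrac12 .
$$
For $i<j$ with $\chi_i\ne\chi_j$, prescribe $\ol g_{ij}(d)=\epsilon e^{-d}$ for $d\ge\frac12$. Each prescription extends to an attraction/repulsion function.

Place the agents on a line with $x_i(0)=i$, and write $x_i(t)=i+\chi_it+y_i(t)$. As long as $\|y\|_\infty\le1/4$, system~\eqref{DIRECTED} reads
$$
\dot y_i=\sum_{j:\ \chi_j=\chi_i}w_{ij}(y_j-y_i)+e_i(t),\qquad|e_i(t)|\le\epsilon We^{-t}.
$$
The linear part generates a semigroup of stochastic matrices. By variation of constants, $\|y(t)\|_\infty\le\epsilon W=1/8$. Hence the solution exists and satisfies this estimate for all $t\ge0$. The agents of $C$ satisfy $x_i(t)=t+O(1)$, while the others remain bounded. In particular $\diam(p(t))/t\to1$ if $C$ misses a vertex.

Finally, the vector field has one Lipschitz constant on all balls of radius $1/8$ about the points $p(t)$. If the distance from $p(t)$ to the set of equilibria tended to zero, then $\dot p\to0$. This is incompatible with $x_N(t)=t+O(1)$.
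\end{proof}

Acyclic networks satisfy~\eqref{eq:cycle}, so their trajectories are bounded. They need not approach the equilibria.

\begin{pro}\label{pro:acyclic}
There are an acyclic network of five agents and attraction/repulsion functions for which~\eqref{DIRECTED} has a bounded trajectory on $[0,\infty)$ that does not converge to the set of equilibria.
\end{pro}

The construction is given in Appendix~B.

\section{Conclusions}

For first-order agents, reciprocity and the sign of the force at long range are enough to confine a swarm. The exact confinement radius for time-varying forces is $K\alpha$, with $K$ given by~\eqref{eq:K}. Combined with energy dissipation, this extends the convergence theorem of~\cite{Chen} to all systems satisfying (A), including those with finite repulsions or inertia. For directed networks, the cycle condition marks the limit of what holds for all attraction/repulsion functions.

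Two questions remain. Our examples for the optimality of $K$ use time-varying forces, and we do not know the best constant in~\eqref{eq:bound} for time-invariant forces with unequal damping, nor the best dependence on the masses. Also, the functions in Proposition~\ref{pro:acyclic} are not analytic, and we do not know whether such an example exists with analytic ones.

\begin{thebibliography}{99}

\bibitem{GP}
V. Gazi and K. M. Passino, ``A class of attraction/repulsion functions for stable swarm aggregations,'' \emph{Int. J. Control}, vol.~77, no.~18, pp.~1567--1579, 2004.

\bibitem{OS}
R. Olfati-Saber, ``Flocking for multi-agent dynamic systems: algorithms and theory,'' \emph{IEEE Trans. Autom. Control}, vol.~51, no.~3, pp.~401--420, 2006.

\bibitem{KBF}
L. Krick, M. E. Broucke, and B. A. Francis, ``Stabilisation of infinitesimally rigid formations of multi-robot networks,'' \emph{Int. J. Control}, vol.~82, no.~3, pp.~423--439, 2009.

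\bibitem{BCY}
D. Balagu\'e, J. A. Carrillo, and Y. Yao, ``Confinement for repulsive-attractive kernels,'' \emph{Discrete Contin. Dyn. Syst. Ser. B}, vol.~19, no.~5, pp.~1227--1248, 2014.

\bibitem{HT}
J. M. Hendrickx and J. N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~1, pp.~214--218, 2013.

\bibitem{BGP}
D. Bauso, L. Giarr\'e, and R. Pesenti, ``Consensus for switched networks with unknown but bounded disturbances,'' arXiv:math/0612834, 2006.

\bibitem{Chen}
X. Chen, ``Swarm aggregation under fading attractions,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~10, pp.~5198--5204, 2017. We refer to the version arXiv:1412.6952.

\bibitem{BDT}
H. Ban, S. M. Djouadi, and K. Tomsovic, ``Distributed attraction-repulsion potential for multi-agent formation control,'' arXiv:2605.01161, 2026.

\bibitem{GHMP}
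P. Galashin, S. Hopkins, T. McConville, and A. Postnikov, ``Root system chip-firing I: interval-firing,'' \emph{Math. Z.}, vol.~292, 2019; arXiv:1708.04850.

\bibitem{CD}
A. Chambolle and J. Darbon, ``On total variation minimization and surface evolution using parametric maximum flows,'' \emph{Int. J. Comput. Vis.}, vol.~84, pp.~288--307, 2009.

\bibitem{Ivlev}
A. V. Ivlev \emph{et al.}, ``Statistical mechanics where Newton's third law is broken,'' \emph{Phys. Rev. X}, vol.~5, 011035, 2015.

\bibitem{SG}
R. Soto and R. Golestanian, ``Self-assembly of catalytically active colloidal molecules: tailoring activity through surface chemistry,'' \emph{Phys. Rev. Lett.}, vol.~112, 068301, 2014.

\bibitem{Fil}
A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem{Kelly}
F. P. Kelly, \emph{Reversibility and Stochastic Networks}. Wiley, 1979.

\bibitem{Rado}
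R. Rado, ``An inequality,'' \emph{J. London Math. Soc.}, vol.~27, pp.~1--6, 1952.

\bibitem{HJ}
A. Haraux and M. A. Jendoubi, ``Convergence of solutions of second-order gradient-like systems with analytic nonlinearities,'' \emph{J. Differential Equations}, vol.~144, pp.~313--320, 1998.

\bibitem{Loj}
S. {\L}ojasiewicz, \emph{Ensembles semi-analytiques}. IHES notes, 1965.

\end{thebibliography}

\section*{Appendix A}

Both constructions in this appendix take place on a line, so they apply in every dimension.

\begin{proof}[Optimality of $\Delta_{ij}$ in Theorem~\ref{thm:MAIN}]
Let $P$ be a simple path $i=i_0,i_1,\ldots,i_r=j$ whose thresholds sum to $\Delta_{ij}$. For each edge $e$, put
$$
\xi_e(d):=\frac{d}{\alpha_e}+\frac{\alpha_e}{d}-2 .
$$
This function is nonnegative, vanishes only at $\alpha_e$, and tends to infinity as $d\to0$ and as $d\to\infty$. For $\epsilon>0$, consider
$$
\Psi_\epsilon:=\sum_{e\in P}\xi_e(d_e)+\epsilon\sum_{e\in E\setminus P}\xi_e(d_e)
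$$
on the open set of configurations on the line that have $x_{i_0}<\cdots<x_{i_r}$ and no edge of length zero. Since $G$ is connected, the sublevel sets of $\Psi_\epsilon$ in this set are compact modulo translations. So there is a minimizer $p_\epsilon$. It is an equilibrium for the functions $\ol g_e=\xi_e'$ on $P$ and $\ol g_e=\epsilon\xi_e'$ off $P$.

Comparison with a fixed configuration having $d_e=\alpha_e$ on $P$ gives $\Psi_\epsilon(p_\epsilon)=O(\epsilon)$. Hence, as $\epsilon\to0$, we have $d_e\to\alpha_e$ on $P$, and so $d_{ij}\to\Delta_{ij}$. Each $g_e$ has a barrier and the strict threshold $\alpha_e$. Changing it at distances larger than $\diam(p_\epsilon)+\alpha$ makes it an attraction/repulsion function with the same strict threshold, and $p_\epsilon$ remains an equilibrium.
\end{proof}

\begin{proof}[Proof of part 3 of Theorem~\ref{thm:VARYING}]
Let $\gamma_1\le\cdots\le\gamma_N$. A {\it $k$-maneuver} is a piecewise linear solution of~\eqref{VARYING} on a finite time interval, with $\alpha$-admissible forces that act only among the agents $1,\ldots,k$. It preserves the centroid of these agents. We use two elementary maneuvers.

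{\it Contraction}. Apply the constant forces
$$
F_{ij}=\gamma_i\gamma_j\,(x_j(0)-x_i(0))/\Gamma_k,\qquad i,j\le k,
$$
for one unit of time. Then $x_j(t)-x_i(t)=(1-t)(x_j(0)-x_i(0))$. The forces are thus admissible, and agents $1,\ldots,k$ end at their centroid.

{\it Push}. If $0\le x_1-x_k<\alpha$, apply $F_{1k}=-F_{k1}=1$ until $x_1-x_k=\alpha$.

Call $r$ {\it $k$-attainable} if some $k$-maneuver, starting with agents $1,\ldots,k$ at a common point, displaces agent~$1$ by $r$. By reflection and continuity, every number between $-r$ and $r$ is then $k$-attainable. Let $r_k$ be the supremum of the $k$-attainable numbers, so that $r_1=0$. We claim that for $k\ge2$,
\begin{equation}\label{eq:recursion}
r_k+\alpha\ge(r_{k-1}+\alpha)(1+\gamma_k/\Gamma_k).
\end{equation}

Let $r\ge0$ be $(k-1)$-attainable. Suppose that agents $1,\ldots,k-1$ are at a common point, a distance $s\in[0,r+\alpha)$ to the right of agent $k$. Perform the following round:
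\begin{enumerate}
\item displace agent~$1$ by $-\min\{r,s\}$ with a $(k-1)$-maneuver, so that $x_1-x_k=\max\{s-r,0\}<\alpha$;
\item push agents $1$ and $k$ apart;
\item contract agents $1,\ldots,k-1$.
\end{enumerate}
Steps 1 and 3 move neither agent $k$ nor the centroid of the first $k-1$ agents. Step~2 moves that centroid to the right, and moves agent $k$ to the left by
$$
\frac{\gamma_1}{\gamma_1+\gamma_k}\min\{\alpha,\ r+\alpha-s\}.
$$
So the round increases $s$ by at least this amount. Starting from $s=0$, for any $\epsilon>0$ we reach $s>r+\alpha-\epsilon$ in finitely many rounds. The centroid of all $k$ agents is conserved, so the first $k-1$ agents are then at distance $s\gamma_k/\Gamma_k$ to the right of the starting point. One more $(k-1)$-maneuver moves agent~$1$ a further distance $r$. Thus $r_k\ge r+(r+\alpha)\gamma_k/\Gamma_k$, and taking the supremum over $r$ gives~\eqref{eq:recursion}.

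Iterating~\eqref{eq:recursion} yields $r_N\ge K\alpha$. Since the initial convex hull is a single point, the constant in part~1 is optimal.

For part~2, take an $N$-maneuver that displaces agent~$1$ from the common starting point $c$ by nearly $K\alpha$. Follow it by a contraction of all agents and by a rest of unit duration, and repeat periodically. During the rests, $F_{ij}=x_j-x_i=0$. The forces are persistent, with $G_*$ complete, $g_*=1$ and $\lambda_{ij}$ the indicator of the rest periods. Along this solution, $\limsup\|x_1(t)-c\|$ is as close to $K\alpha$ as we wish.
\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Proposition~\ref{pro:acyclic}]
Let
$$
w_{21}=w_{32}=w_{41}=w_{43}=w_{51}=w_{54}=1,
$$
and let all other weights vanish. We prescribe a motion on a line for $t\ge t_0$, with $t_0$ large, and then choose functions that generate it. A shift of time moves $t_0$ to zero. With $\ell:=\log t$, put
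\begin{gather*}
x_1=0,\qquad x_2=10+\frac1\ell,\qquad x_3=20+\frac{\cos\ell}{t},\\
x_4=30+\sin\ell,\qquad x_5=40+y,
\end{gather*}
where $y$ solves
\begin{equation}\label{eq:hyst}
\dot y=y-y^3+\sin\ell,\qquad y(t_0)=0 .
\end{equation}
Then $|y|\le2$ for all $t\ge t_0$, so all mutual distances stay in $[5,45]$. When $x_i>x_j$, the force exerted by $j$ on $i$ is $-w_{ij}\ol g_{ij}(d_{ij})$.

We have $\dot d_{12}=-1/(t\ell^2)$ and $\dot d_{23}=(1+o(1))/(t\ell^2)$. For $t_0$ large, $d_{12}$ and $d_{23}$ are therefore strictly monotone, with limit $10$, and we may define
$$
\ol g_{12}(d_{12}(t)):=-\dot x_2(t),\qquad\ol g_{23}(d_{23}(t)):=-\dot x_3(t).
$$
These values tend to zero as $t\to\infty$. So do the derivatives with respect to distance, which are $-\ddot x_2/\dot d_{12}=O(1/t)$ and $-\ddot x_3/\dot d_{23}=O(\ell^2/t^2)$. Both functions are thus $C^1$ up to $d=10$. For $d\in[5,45]$ put
\begin{gather*}
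\ol g_{14}(d):=30-d,\qquad\ol g_{34}(d):=\ol g_{45}(d):=d-10,\\
\ol g_{15}(d):=(d-40)^3-2(d-40).
\end{gather*}
All six prescriptions are $C^1$ on compact subintervals of $(0,\infty)$, so they extend to attraction/repulsion functions. The equations for agents $1$, $2$ and $3$ hold by construction. For the other two,
\begin{align*}
-\ol g_{14}(d_{14})-\ol g_{34}(d_{34})&=x_3-20=\dot x_4,\\
-\ol g_{15}(d_{15})-\ol g_{45}(d_{45})&=y-y^3+\sin\ell=\dot x_5 .
\end{align*}
Hence the motion is a bounded trajectory of~\eqref{DIRECTED} that stays away from collisions.

Suppose that it converges to the set of equilibria. The vector field is uniformly continuous near the trajectory, so $\dot y\to0$. By~\eqref{eq:hyst}, $y^3-y=\sin\ell+o(1)$. Consider a late time interval on which $\sin\ell$ increases from $-1$ to $1$. Then $y<-1$ at its start and $y>1$ at its end. So $y$ takes the value $-1/2$, and later the value $1/2$. At these two times $\sin\ell$ equals $3/8+o(1)$ and $-3/8+o(1)$, in this order. This contradicts the monotonicity of $\sin\ell$ on the interval.
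\end{proof}

\end{document}
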